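\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{No Learning-Rate Schedule Replaces Clipping\\ in Two-Point Zeroth-order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

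\begin{document}
\maketitle

\begin{abstract}
Two-point zeroth-order methods train a model from function values along random directions. MeZO moves in proportion to the measured finite difference, whereas the stochastic two-point method of Pang and Zhou clips it. They asked whether clipping is necessary under $(L_0,L_1)$-smoothness. We show that it is, even if MeZO is tuned with full knowledge of the objective. For an initial gap $\Delta$ and a dimension $d$ between a polynomial and an exponential in $L_1\Delta/\epsilon$, we construct one noiseless function on which MeZO needs $\widetilde\Omega(dL_1^2\Delta^2/\epsilon^2)$ queries to reach an $\epsilon$-stationary point, for every sequence of learning rates and smoothing radii. When $L_1\epsilon\le L_0\le L_1^2\Delta$, a constant learning rate matches this bound up to a squared logarithm, while clipping needs only $\cO(dL_0\Delta/\epsilon^2)$ queries. No such function exists for gradient descent, where a schedule fitted to the objective reproduces clipping exactly. The construction uses MeZO's own randomness to hide the time at which it meets a steep region.
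\end{abstract}

\section{Introduction}

Fine-tuning with forward passes alone saves the memory that backpropagation requires, and it has renewed interest in zeroth-order optimization~\cite{malladi}. The underlying problem is $\min_{\bx\in\R^d}f(\bx)$ for a non-convex $f$ whose values can be queried. The cost of a method is the number of queries it makes before reaching a point with $\|\nabla f(\bx)\|\le\epsilon$. Under $L$-smoothness, both Gaussian smoothing~\cite{nesterov} and direct search~\cite{bergou} have cost $\cO(d/\epsilon^2)$.

Pang and Zhou~\cite{pang} studied the problem under the relaxed condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ of~\cite{zhang19}. Their analysis of Stochastic Two-Point search (S2P) led to a rule that they call $\gamma$-clipping. If $\gamma_k$ is the central difference of $f$ along a random direction $\bs_k$, the two competing updates are, up to constants,
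\begin{align*}
\text{MeZO: }&\ \bx_{k+1}=\bx_k-\eta_k\gamma_k\bs_k,\\
\text{$\gamma$-clipping: }&\ \bx_{k+1}=\bx_k-\frac{\gamma_k}{d(L_0+L_1|\gamma_k|)}\bs_k .
\end{align*}
They observed a task on which MeZO failed at every learning rate they tried, and they left open a lower bound showing that clipping is needed.

The known separation for gradient descent~\cite{zhang19} fixes a constant step size and then chooses a function on which it is too large or too small. In practice the objective comes first, and a whole schedule is then tuned on it. In this order the first-order separation disappears. Clipped gradient descent is deterministic, so its step sizes can be recorded and used as a schedule. One might expect the same for MeZO in high dimension, since each unit of progress averages over many random directions. We show that this expectation is false.

Our contributions are as follows.
\begin{itemize}
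\item We construct a single function on which MeZO needs $\Omega(d\kappa^2/\log^2\kappa)$ queries, where $\kappa=L_1\Delta/\epsilon$ (Theorem~\ref{thm:lower}). Function values are exact. The learning rates and radii may depend on the function and need not be monotone or bounded, so warm-up, restarts and occasional long steps are all covered.
\item We show that the bound is tight up to the factor $\log^2\kappa$ (Theorem~\ref{thm:upper}). In the worst case, the best schedule for each function gains at most this factor over one constant learning rate. For $L_0=L_1\epsilon$, clipping needs only $\cO(d\kappa)$ queries.
\end{itemize}

\section{Related work}

The closest results concern first-order methods. Zhang et al.~\cite{zhang19} used exponential growth to prove a lower bound for gradient descent with a constant step size; see also~\cite{crawshaw22}. Our exponential wall comes from their example. Later work treats diminishing step sizes~\cite{wang} and, under loss-dependent smoothness, constant or non-increasing schedules~\cite{alimisis,liu}. Negative results for stochastic methods~\cite{faw,crawshaw25} use a specially designed noise distribution, which is not available in our setting. Li et al.~\cite{li} obtained upper bounds for constant step sizes by bounding the gradient on a sublevel set, and we use their argument for MeZO.

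For zeroth-order methods, clipping has been analyzed under convex relaxed smoothness~\cite{lobanov} and heavy-tailed noise~\cite{bakkali}, and studied in fine-tuning~\cite{gollapudi}. Song et al.~\cite{song} characterize the mean-square linear stability of two-point methods. Guillaume and Chhor~\cite{guillaume} give a lower bound on quadratics that holds for every smoothing schedule and every constant step size, even one tuned to the instance. Oracle lower bounds such as~\cite{peng} address a different question, since a bound that applies to both updates cannot separate them. The fact that a step along a random line shrinks a distance by a fraction of only about $1/d$ is classical~\cite{jager}, and we use it in~\eqref{eq:wall}.

We know of no earlier lower bound that separates MeZO from its clipped version on noiseless $(L_0,L_1)$-smooth functions.

\section{Two-Point Search under Relaxed Smoothness}

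We first give upper bounds for the two updates. We then define the hard function and state the lower bound.

Bold letters denote vectors, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ and the symbols $\cO,\Omega$ refer to absolute constants.

\begin{assumption}\label{ass}
The function $f:\R^d\to\R$ is $C^2$, satisfies $\|\nabla^2f(\bx)\|\le L_0+L_1\|\nabla f(\bx)\|$ for all $\bx$, and has $f(\bx_0)-f^\star\le\Delta$, where $f^\star=\inf f$ and $L_0,L_1>0$.
\end{assumption}

\begin{definition}
A \textbf{schedule} is a deterministic sequence $(\eta_k,\rho_k)_{k\ge0}$ with $\eta_k\ge0$ and $\rho_k>0$. It may depend on $f$, $\bx_0$ and $\epsilon$ in any way.
\end{definition}

\begin{definition}
The \textbf{hitting time} of a run is $\tau=\min\{k:\|\nabla f(\bx_k)\|\le\epsilon\}$. Reaching $\bx_\tau$ takes $2\tau$ queries.
\end{definition}

\begin{algorithm}[h]
\caption{Two-point search with or without clipping.}
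\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE Draw $\bs_k\sim\mathcal N(0,\mathbf I_d)$ independently of the past
\STATE $\gamma_k=\big(f(\bx_k+\rho_k\bs_k)-f(\bx_k-\rho_k\bs_k)\big)/(2\rho_k)$
\STATE Option 1 (MeZO): $\alpha_k=\eta_k\gamma_k$
\STATE Option 2 ($\gamma$-clipping): $\alpha_k=\gamma_k/\big(60d(L_0+L_1|\gamma_k|)\big)$
\STATE $\bx_{k+1}=\bx_k-\alpha_k\bs_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bounds with and without Clipping}

Up to constants, Option 2 is the dynamic step size of~\cite{pang} combined with their sign trick. We claim no novelty for its rate. We prove both rates so that the comparison is made under the same assumptions.

\begin{theorem}[Query complexity, upper bounds]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $d\ge C$, and let $\rho_k\le\epsilon/(20d(L_0+L_1\epsilon))$ for all $k$. Put $L=2L_0+160L_1^2\Delta$. Then $\Prob(\tau\le K)\ge0.95-Ke^{-d/7}$ in each of the following cases:
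\begin{align*}
\text{Option 1 with }\eta_k=\tfrac1{8dL}:&\quad K=\lceil CdL\Delta/\epsilon^2\rceil,\\
\text{Option 2}:&\quad K=\lceil Cd(L_0+L_1\epsilon)\Delta/\epsilon^2\rceil .
\end{align*}
\end{theorem}
See Appendix~\ref{app:upper} for the proof.

\subsection{The Hard Function}

We work in normalized units with target accuracy $1/2$. Let $N$ be large and let
\[
N^8\le d\le e^{N/40}.
\]
Write $\bx=(\bu,\by,\bz)$ with $\bu=(w,\bv)\in\R\times\R^3$, where $\by$ and $\bz$ share the other $d-4$ coordinates as evenly as possible. Let $v^1$ be the first coordinate of $\bv$. Choose $C^1$ functions $a,b,h$ with the following properties.
\begin{itemize}
\item $0\le a\le1$ and $|a'|\le1$. Also $a=1$ on $(-\infty,30N+1]$ and $a=0$ on $[30N+3,\infty)$.
\item On $[0,\infty)$ we have $0\le b\le1$, $|b'|\le1$ and $b(r)\ge\min\{r,\frac12,N-r\}$. Also $b(r)=r$ for $r\le\frac12$ and $b(r)=0$ for $r\ge N+\frac1N$.
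\item $0\le h\le N$, $|h'|\le1+h$ and $\int h=\cO(N)$. Also $h=N$ on $[20N,20N+2]$ and $h(t)=0$ for $|t-20N|\ge2\log N$.
\end{itemize}
For $b$, mollify $\min\{r,1,(N-r)_+\}$ with an even kernel supported on $[-\frac1N,\frac1N]$. For $\log(1+h)$, mollify in the same way a trapezoid with slopes $\pm1$, height $\log(1+N)$ and top $[20N-1,20N+3]$. Let $A,B,H$ be the primitives of $a,b,h$ that vanish at $0$, and set
\begin{equation}\label{eq:f}
\begin{split}
F(\bu)&=-A(w)-B(\|\bv\|)-H(w+v^1)-H(w-v^1),\\
f(\bx)&=F(\bu)+\cosh\|\by\|+\frac{\|\bz\|^2}{2N^2}.
\end{split}
\end{equation}
The initial point has $\bu_0=0$, $\|\by_0\|=1$ and $\bz_0=0$.

\begin{lemma}[Regularity]\label{lem:reg}
The function~\eqref{eq:f} satisfies Assumption~\ref{ass} with $L_0=L_1=5$ and $\Delta=\cO(N)$. If $\|\nabla f(\bx)\|\le\frac12$, then $w>30N$, $\|\by\|\le1$ and $\|\bz\|^2\le N^4/4$.
\end{lemma}
See Appendix~\ref{app:reg} for the proof.

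The parts of $f$ have separate roles. The coordinate $w$ must descend a slope of length $30N$. Meanwhile $\bv$ starts on top of a round hill, is pushed off by the method's own noise, and comes to rest at distance about $N$ in a uniformly random direction. This direction determines when the run meets the cliff at $w+|v^1|=20N$, where the slope is of order $N$.

Measure time by $t_k=\sum_{i<k}\eta_i$. The cliff is crossed in time about $1/N$, at a moment spread over a range of length $N$. There are thus about $N^2$ possible crossing windows. Crossing in $m$ steps pushes $\by$ out to distance $\Omega(\sqrt{d/m})$. If $m\ll d/\log^2N$, the wall $\cosh\|\by\|$ then causes very large steps. These displace $\bz$, which relaxes too slowly to recover. The schedule must therefore spend about $d/\log^2N$ steps on each of a constant fraction of the windows.

\subsection{MeZO under an Arbitrary Schedule}

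Three lemmas make this description precise. Lemma~\ref{lem:budget} shows that large steps cannot be repaired later. Lemma~\ref{lem:radii} shows that large radii do not help to detect the cliff. Lemma~\ref{lem:arrival} shows that the crossing time is spread out.

Fix a schedule and run MeZO on~\eqref{eq:f}. Put
\[
K=\lfloor c_1dN^2/\log^2N\rfloor,\qquad \theta=\min\{k:w_k>30N\}\le\tau,
\]
where $c_1\in(0,1]$ is an absolute constant chosen at the end. A run \emph{succeeds} if $\tau\le K$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in $d$ and in the schedule. A statement holds \emph{on typical successful runs} if the probability that the run succeeds and the statement fails is $o(1)$.

The finite difference splits as $\gamma_k=\gamma_k^u+\gamma_k^y+\gamma_k^z$, and each term depends on $\bs_k$ only through the corresponding block $\bs_k^u$, $\bs_k^y$ or $\bs_k^z$. The \emph{capped process} is the variant in which $\gamma_k^u$ alone is computed with radius $\min\{\rho_k,N^{-2}\}$.

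\begin{lemma}[Step budget]\label{lem:budget}
On typical successful runs of either process,
\[
\max_{k\le\tau}\|\bz_k\|^2\le2N^4\qquad\text{and}\qquad\sum_{k<\tau}\alpha_k^2\le\frac{6N^4}{d}.
\]
\end{lemma}

\begin{lemma}[Large radii]\label{lem:radii}
The success probability of MeZO exceeds that of the capped process by at most $o(1)$.
\end{lemma}

\begin{lemma}[Crossing time]\label{lem:arrival}
For the capped process there is a random variable $U\in\R\cup\{\infty\}$ with the following two properties. First, $\Prob(U\in I)\le2|I|/N$ for every bounded interval $I$. Second, on typical successful runs there are indices $j_0<j_1<\theta$ with
\[
\|\bu_{j_1}-\bu_{j_0}\|\ge\tfrac13,\qquad |t_{j_0}-U|+|t_{j_1}-U|\le\tfrac CN,\qquad t_\theta\ge t_{j_1}+1 .
\]
The constant $C$ does not depend on $c_1$.
\end{lemma}
See Appendices~\ref{app:budget}--\ref{app:arrival} for the proofs. After rescaling, they give our main result.

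\begin{theorem}[Query complexity, lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $L_0\ge L_1\epsilon$, let $\kappa=L_1\Delta/\epsilon\ge C$, and let $\kappa^8\le d\le e^{c\kappa}$. Then there is a pair $(f,\bx_0)$ satisfying Assumption~\ref{ass} such that, for \textbf{every} schedule, MeZO satisfies
\[
\Prob\left(\tau\le\frac{c\,d\,L_1^2\Delta^2}{\epsilon^2\log^2\kappa}\right)\le\frac1{10}.
\]
\end{theorem}
See Appendix~\ref{app:final} for the proof. Table~\ref{tab} compares the bounds. In its range of parameters, the term $Ke^{-d/7}$ in Theorem~\ref{thm:upper} is negligible.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Tuning may use & Query complexity\\
\midrule
MeZO, any schedule & all of $f$ & $\Omega\big(dL_1^2\Delta^2/(\epsilon^2\log^2\kappa)\big)$\\
MeZO, constant learning rate & $d,L_0,L_1,\Delta,\epsilon$ & $\cO(dL_1^2\Delta^2/\epsilon^2)$\\
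$\gamma$-clipping & $d,L_0,L_1,\epsilon$ & $\cO(dL_0\Delta/\epsilon^2)$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for $L_1\epsilon\le L_0\le L_1^2\Delta$ and $\kappa^8\le d\le e^{c\kappa}$.}
\label{tab}
\end{table}

\begin{remark}[No analogue for gradient descent]
Given $(f,\bx_0)$, the step sizes $\eta_k=1/(2L_0+2L_1\|\nabla f(\bx_k)\|)$ of clipped gradient descent form a deterministic sequence. By Lemma~\ref{lem:taylor}, plain gradient descent with this schedule reaches an $\epsilon$-stationary point in $\cO((L_0+L_1\epsilon)\Delta/\epsilon^2)$ steps. The order of quantifiers in Theorem~\ref{thm:lower} is therefore possible only because the directions are random.
\end{remark}

\begin{remark}[Replaying a clipped run]
By conditioning, Theorem~\ref{thm:lower} covers random schedules that are independent of the directions, including those selected from any number of pilot runs. For example, record the effective learning rates $1/(60d(L_0+L_1|\gamma_k|))$ of a clipped run on the hard function. With the same seed, MeZO with these rates reproduces the clipped run. With a fresh seed, it obeys the lower bound.
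\end{remark}

\section{Conclusion}

We answered the question of Pang and Zhou on the necessity of $\gamma$-clipping. In the range of Table~\ref{tab}, the worst-case query complexity of MeZO is $dL_1^2\Delta^2/\epsilon^2$ up to a squared logarithm. This holds whether the learning rate is one constant or a full schedule fitted to the objective. Clipping replaces $L_1^2\Delta$ by $L_0$.

\textbf{Future work.} It remains to decide whether the factor $\log^2\kappa$ can be removed, and whether the bound holds outside the range $\kappa^8\le d\le e^{c\kappa}$.

\textbf{Limitation.} The lower bound concerns the iterates of MeZO with one Gaussian direction per step and no momentum. The proof uses rotation invariance and does not cover Rademacher directions. The constants and the exponent $8$ are not optimized. The result is a worst-case statement, and we do not claim that it explains the particular experimental failure in~\cite{pang}.

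\begin{thebibliography}{99}\small
\bibitem{malladi} S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, S. Arora. Fine-tuning language models with just forward passes. arXiv:2305.17333, 2023.
\bibitem{nesterov} Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17:527--566, 2017.
\bibitem{bergou} E. H. Bergou, E. Gorbunov, P. Richt\'arik. Stochastic three points method for unconstrained smooth minimization. \emph{SIAM J. Optim.} 30:2726--2749, 2020.
\bibitem{pang} Y. Pang, J. Zhou. Stochastic two points method for deep model zeroth-order optimization. arXiv:2402.01621, 2024.
\bibitem{zhang19} J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. arXiv:1905.11881, 2019.
\bibitem{crawshaw22} M. Crawshaw, M. Liu, F. Orabona, W. Zhang, Z. Zhuang. Robustness to unbounded smoothness of generalized SignSGD. \emph{NeurIPS}, 2022.
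\bibitem{wang} B. Wang, Y. Zhang, H. Zhang, Q. Meng, Z.-M. Ma, T.-Y. Liu, W. Chen. Provable adaptivity in Adam. arXiv:2208.09900, 2022.
\bibitem{alimisis} F. Alimisis, R. Islamov, A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164, 2025.
\bibitem{liu} Y. Liu, Y. Ge, R. Pan, K. An, T. Zhang. Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972, 2025.
\bibitem{faw} M. Faw, L. Rout, C. Caramanis, S. Shakkottai. Beyond uniform smoothness: a stopped analysis of adaptive SGD. arXiv:2302.06570, 2023.
\bibitem{crawshaw25} M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. \emph{ICLR}, 2025.
\bibitem{li} H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. \emph{NeurIPS}, 2023.
\bibitem{lobanov} A. Lobanov, A. Gasnikov. Power of generalized smoothness in stochastic convex optimization: first- and zero-order algorithms. arXiv:2501.18198, 2025.
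\bibitem{bakkali} T. El Bakkali, E. M. Chayti, Q. Zhang, I. Rahali, O. Saadi. Stochastic zeroth-order optimization under heavy-tailed noise. arXiv:2605.17394, 2026.
\bibitem{gollapudi} S. Gollapudi, E. Bertino, S. Oh. Understanding clipping in zeroth-order optimization. arXiv:2611.33062, 2026.
\bibitem{song} M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
\bibitem{guillaume} K. Guillaume, J. Chhor. Critical batch size and the single-sample rule for zeroth-order SGD under interpolation. arXiv:2612.24408, 2026.
\bibitem{peng} Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
\bibitem{jager} J. J\"agersk\"upper. Lower bounds for randomized direct search with isotropic sampling. \emph{Oper. Res. Lett.} 36, 2008.
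\bibitem{zhang20} B. Zhang, J. Jin, C. Fang, L. Wang. Improved analysis of clipping algorithms for non-convex optimization. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Technical lemmas}

\begin{lemma}[cf.~\cite{zhang20}]\label{lem:taylor}
Under Assumption~\ref{ass}, let $D=L_0+L_1\|\nabla f(\bx)\|$ and $\|\bp\|\le1/L_1$. Then
\[
|f(\bx+\bp)-f(\bx)-\langle\nabla f(\bx),\bp\rangle|\le D\|\bp\|^2 .
\]
Moreover, $\|\nabla f(\bx)\|^2\le4D(f(\bx)-f^\star)$.
\end{lemma}
\begin{proof}
Gr\"onwall's inequality gives $\|\nabla^2f(\bx+t\bp)\|\le De^t$ for $t\in[0,1]$, and $\int_0^1(1-t)e^t\,dt<1$. For the second claim take $\bp=-\nabla f(\bx)/(2D)$.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $\xi\sim\mathcal N(0,1)$, and let $\varphi$ be $C^1$ on an interval $J$ with $|\varphi'|\ge\sigma>0$. For $\delta,\lambda\ge0$,
\[
\Prob(\xi\in J,\ |\varphi(\xi)|<\delta\sigma)\le\delta,\qquad
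\E\big[\one_{\xi\in J}\,e^{-\lambda\varphi(\xi)^2}\big]\le(1+2\lambda\sigma^2)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Extend $\varphi$ monotonically to $\R$ with slopes of absolute value $\sigma$, and let $t_0$ be the zero of the extension. Then $|\varphi(t)|\ge\sigma|t-t_0|$. Both claims follow by integrating against the Gaussian density.
\end{proof}

The next lemma is a variant of Newton's shell theorem. It says that added isotropic noise cannot spoil the escape from a hilltop in $\R^3$.

\begin{lemma}\label{lem:shell}
Let $\bv\in\R^3\setminus\{0\}$, $\eta\in[0,1]$, $\beta\in\R$ and $\bs\sim\mathcal N(0,\mathbf I_3)$. Then $\bv'=\bv+\eta\langle\bv,\bs\rangle\bs-\beta\bs$ satisfies $\E\|\bv'\|^{-1}\le e^{-\eta/8}\|\bv\|^{-1}$.
\end{lemma}
\begin{proof}
By Fatou's lemma and symmetry, we may assume $\eta>0$ and $\beta\ge0$. Condition on $\|\bs\|$. The cosine $t$ of the angle between $\bv$ and $\bs$ is uniform on $[-1,1]$. Put
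\[
\lambda=1+\eta\|\bs\|^2,\qquad\omega=\sqrt{\lambda^2-1},\qquad\nu=\beta\|\bs\|/\|\bv\| .
\]
Then $\|\bv'\|^2/\|\bv\|^2=Q(t):=1-t^2+(\lambda t-\nu)^2$. Almost surely $\nu\ne\omega$, and in that case $Q^{-1/2}$ has the primitive $\omega^{-1}\log|\omega\sqrt Q+\omega^2t-\lambda\nu|$. The expression inside the absolute value equals $(\lambda-\omega)(\omega-\nu)$ at $t=-1$. At $t=1$ it equals $(\lambda+\omega)(\omega-\nu)$ if $\nu\le\lambda$, and $(\omega-\lambda)(\omega+\nu)$ otherwise. Hence
\[
\frac12\int_{-1}^1\frac{dt}{\sqrt{Q(t)}}=\frac1{2\omega}\log\frac{\max\{\lambda,\nu\}+\omega}{\max\{\lambda,\nu\}-\omega}.
\]
This is largest at $\nu=0$, where $Q(t)=1+\omega^2t^2\ge1+2\eta\|\bs\|^2t^2$. Since $\xi=\|\bs\|t$ is standard normal,
\[
\E\frac{\|\bv\|}{\|\bv'\|}\le\E(1+2\eta\xi^2)^{-1/2}\le1-\Prob(|\xi|\ge1)(1-3^{-1/2})\eta\le1-\frac\eta8.\qedhere
\]
\end{proof}

\section{Analysis of the upper bounds}\label{app:upper}

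\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition each $\bs_k$ on $\|\bs_k\|^2\le2d$. This changes the law of the first $K$ steps by at most $Ke^{-d/7}$ in total variation. Fix $k<\tau$ and write
\[
G=\|\nabla f(\bx_k)\|>\epsilon,\qquad D=L_0+L_1G,\qquad\langle\nabla f(\bx_k),\bs_k\rangle=G\xi .
\]
Expectations are conditional on $\bx_k$. For large $d$ we have $\frac12\le\E\xi^2\le1$ and $\Prob(|\xi|\ge1)\ge0.3$. Lemma~\ref{lem:taylor} gives $|\gamma_k-G\xi|\le2d\rho_kD\le G/10$. If $|\alpha_k|\sqrt{2d}\le1/L_1$, it also gives
\begin{equation}\label{eq:descent}
f(\bx_{k+1})-f(\bx_k)\le-\alpha_kG\xi+2dD\alpha_k^2 .
\end{equation}

\textbf{Option 1.} Suppose $f(\bx_k)-f^\star\le40\Delta$. By Lemma~\ref{lem:taylor}, $D\le L_0+L_1\sqrt{160\Delta D}$, so $D\le L$. With $\eta=1/(8dL)$ we get $|\alpha_k|\sqrt{2d}\le4d\eta G\le1/L_1$. The right side of~\eqref{eq:descent} is at most
\[
-\tfrac\eta2\big(\gamma_k^2+G^2\xi^2-(\gamma_k-G\xi)^2\big)+\tfrac\eta4\gamma_k^2\le-\tfrac\eta2G^2(\xi^2-0.01).
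\]
The expected decrease is thus at least $\delta=\eta\epsilon^2/5$.

\textbf{Option 2.} Here the condition on $\alpha_k$ always holds. Put $\phi=\gamma_k/(L_0+L_1|\gamma_k|)$. Then $|\phi|\le\max\{|\gamma_k|,G\}/D$, so $\E\phi^2\le2.5G^2/D^2$. The product $\phi\xi$ is at least $0.9G/D$ if $|\xi|\ge1$. It is nonnegative if $|\xi|\ge0.1$, and at least $-0.1G/D$ otherwise. Hence $\E\phi\xi\ge G/(6D)$. By~\eqref{eq:descent}, the expected decrease is at least
\[
\frac{G^2}{720dD}\ge\delta=\frac{\epsilon^2}{720d(L_0+L_1\epsilon)} .
\]

In both cases, stop at $\tau$ or when $f(\bx_k)-f^\star$ first exceeds $40\Delta$. The stopped process $f(\bx_k)-f^\star$ is a nonnegative supermartingale, so it exceeds $40\Delta$ with probability at most $1/40$. The stopping time has mean at most $\Delta/\delta$. Markov's inequality with $K\ge40\Delta/\delta$ finishes the proof.
\end{proof}

\section{Analysis of the lower bound}

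\subsection{Regularity and basic estimates}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Put $g(\bu)=1+h(w+v^1)+h(w-v^1)\le2N+1$. The function $B(\|\bv\|)$ is quadratic near $0$, and its Hessian has eigenvalues $b'(r)$ and $b(r)/r$, both in $[-1,1]$. Using $|h'|\le1+h$, we obtain
\begin{equation}\label{eq:g}
\|\nabla F\|\le2g,\qquad\|\nabla^2F\|\le5g,\qquad\|\nabla g\|\le3g,\qquad-\partial_wF=g\ \text{ for }w\le30N+1 .
\end{equation}
Also $g\le1+|\partial_wF|$ everywhere. The gradient of $\cosh\|\by\|$ has norm $\sinh\|\by\|$, and its Hessian has norm $\cosh\|\by\|\le1+\sinh\|\by\|$. Since $\nabla^2f$ is block diagonal, $\|\nabla^2f\|\le5+5\|\nabla f\|$. The gap is $\cO(N)$ because $A,B,H\le CN$. The last claim follows by considering the three blocks of $\nabla f$ separately.
\end{proof}

The following facts are used throughout. Put $q_k=\|\by_k\|^2$ and $p_k=\|\bz_k\|^2$. Let $Y_k$ and $Z_k$ be the components of $\bs_k^y$ and $\bs_k^z$ along $\by_k$ and $\bz_k$, using a fixed direction for a zero vector. Each of these two sequences is i.i.d.\ standard normal. Set
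\[
\Lambda=10\log d\le N/4,\qquad m=\lfloor d/(25000\log^2N)\rfloor .
\]
Let $\cE$ be the event that $\sum_{k<K}Y_k^2\le2K$ and that, for every $k\le K$,
\[
\|\bs_k^y\|^2,\|\bs_k^z\|^2\ge\frac d4,\qquad
\|\bs_k^u\|^2,Y_k^2,Z_k^2\le\Lambda,\qquad
\sum_{i=k}^{k+m-1}Y_i^2\le2m,\qquad
\sum_{i=k}^{k+m-1}\|\bs_i^u\|^2\le8m .
\]
Since $K\le d^{5/4}$, chi-square tail bounds give $\Prob(\cE)=1-o(1)$.

\textbf{Steps push $\by$ outward.} Expand $q_{k+1}=\|\by_k-\alpha_k\bs_k^y\|^2$ and use
\[
2\alpha_k\langle\by_k,\bs_k^y\rangle\le\tfrac12\alpha_k^2\|\bs_k^y\|^2+2q_kY_k^2/\|\bs_k^y\|^2 .
\]
On $\cE$ this gives
\begin{equation}\label{eq:wall}
q_{k+1}\ge\Big(1-\frac{8Y_k^2}d\Big)q_k+\frac d8\alpha_k^2\ge e^{-16Y_k^2/d}\Big(q_k+\frac d8\alpha_k^2\Big).
\end{equation}
The same inequalities hold with $(p_k,Z_k)$ in place of $(q_k,Y_k)$.

\textbf{Slopes of the finite difference.} Fix all components of $\bs_k$ other than $Y_k$, and let $\bs_\perp$ be the part of $\bs_k^y$ orthogonal to $\by_k$. Put $r=\|\by_k\|$ and $\varphi(t)=\cosh\sqrt{t^2+\rho_k^2\|\bs_\perp\|^2}$. The Taylor coefficients of $\varphi$ are at least those of $\cosh t$, and $(r+t)^j+(r-t)^j\ge2r^j$ for every integer $j\ge0$. Hence, for both processes,
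\begin{equation}\label{eq:slopeY}
\frac{\partial\gamma_k}{\partial Y_k}=\frac{\varphi'(r+\rho_kY_k)+\varphi'(r-\rho_kY_k)}2\ge\sinh\|\by_k\| .
\end{equation}
Write $g_k=g(\bu_k)$. For the capped process, \eqref{eq:g} gives in the same way
\begin{equation}\label{eq:slopeW}
-\frac{\partial\gamma_k}{\partial s_k^w}\ge\frac{g_k}2\qquad\text{if }k<\theta\text{ and }\|\bs_k^u\|^2\le\Lambda,
\end{equation}
because both query points of $F$ then lie within $N^{-3/2}$ of $\bu_k$.

\subsection{Step budget}\label{app:budget}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
\textbf{Step 1. A constraint on the schedule.} Let $K'$ be the largest integer in $[0,K]$ with
\[
\sum_{k<K'}\min\{1,d\eta_k^2\}\le N^2 .
\]
We show that $\tau\le K'$ on typical successful runs. Assume $K'<K$, so that $W=\sum_{k\le K'}\min\{1,d\eta_k^2\}>N^2$. Let $X$ be the same sum restricted to the indices with $|\gamma_k|\ge\|\by_k\|/2$. By~\eqref{eq:slopeY} and Lemma~\ref{lem:slope}, each index qualifies with conditional probability at least $\frac12$. The martingale part of $X$ has variance at most $W$, so $\Prob(X\le W/4)\le16/W=o(1)$.

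Suppose that $\cE$ holds and $K'<\tau\le K$. Since $q_\tau\le1=q_0$, inequality~\eqref{eq:wall} gives
\[
\frac{32K}d\ge\sum_{k<\tau}\log\Big(1+\frac{d\alpha_k^2}{8q_k}\Big)\ge\frac X{64}.
\]
As $K/d=o(N^2)$, this forces $X\le W/4$, which proves the claim.

\textbf{Step 2. The block $\bz$ relaxes slowly.} Put $P=N^4$. Call $k<K'$ \emph{long} if $d\eta_k^2>1$, and \emph{short} otherwise. There are at most $N^2$ long indices. Over the short indices, $\sum d\eta_k^2\le N^2$, so Cauchy--Schwarz gives $\sum\eta_k\le N^2/\log N$.

Let $J_k$ be the indicator that $k$ is short and $p_k\le2P$. Write $\alpha_k=\beta_k+\mu_k$, where $\mu_k=\eta_k\gamma_k^z=\eta_kN^{-2}\sqrt{p_k}Z_k$. Given the past and $\beta_k$, the variable $M_k=2J_k\beta_k\sqrt{p_k}Z_k$ is a centered Gaussian with variance at most $8PJ_k\beta_k^2$. For $\lambda=d/(64P)$ and each starting index $j$, the process
\[
\exp\sum_{j\le i<k}\big(\lambda M_i-4\lambda^2PJ_i\beta_i^2\big)
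\]
is therefore a supermartingale in $k$. By the maximal inequality and a union bound over $j$, with probability at least $1-Ke^{-d/512}$ we have, for all $j\le k\le K'$,
\[
\sum_{j\le i<k}M_i\le\frac P8+\frac d{16}\sum_{j\le i<k}J_i\beta_i^2\le\frac P8+\frac d8\sum_{j\le i<k}J_i(\alpha_i^2+\mu_i^2).
\]
The sums $\sum_i2J_i\mu_i\sqrt{p_i}Z_i$ and $\sum_idJ_i\mu_i^2$ have nonnegative terms. Their means are at most $4P/\log N$ and $2P/N^2$. With probability $1-o(1)$, each is at most $P/8$.

On $\cE$, a short step satisfies $p_{i+1}\ge p_i-2(\beta_i+\mu_i)\sqrt{p_i}Z_i+d\alpha_i^2/4$. A long step with $p_i\le2P$ satisfies $p_{i+1}\ge p_i-16P\Lambda/d+d\alpha_i^2/8$ by~\eqref{eq:wall}. The total loss over such long steps is at most $16P\Lambda N^2/d=o(P)$. Summing, with probability $1-o(1)$,
\begin{equation}\label{eq:fuse}
p_k\ge p_j+\frac d8\sum_{j\le i<k}\alpha_i^2-\frac P2\qquad\text{whenever }j\le k\le K'\text{ and }p_j,\dots,p_{k-1}\le2P .
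\end{equation}

\textbf{Step 3.} Suppose $\tau\le K'$, and recall that $p_\tau\le P/4$. If $p_{j-1}>2P$ for some $j\le\tau$, take the largest such $j$. Then $p_j\ge(1-8\Lambda/d)p_{j-1}\ge P$, and~\eqref{eq:fuse} gives $p_\tau\ge P/2$, a contradiction. So $p_k\le2P$ for all $k\le\tau$. Now~\eqref{eq:fuse} with $j=0$ and $k=\tau$ gives $\sum_{i<\tau}\alpha_i^2\le6P/d$.
\end{proof}

\subsection{Large radii}

\begin{proof}[Proof of Lemma~\ref{lem:radii}]
Call a state \emph{regular} if $\|\by\|\ge e^{-N^2/100}$ and $\|\bz\|^2\le2N^4$. On $\cE$, inequality~\eqref{eq:wall} gives $q_k\ge e^{-32K/d}$ for $k\le K$. With Lemma~\ref{lem:budget}, this shows that typical successful runs of MeZO are regular up to time $\tau$. Both processes are Markov chains and $K\le d^{5/4}$. By coupling them step by step, it suffices to show that their transitions from a regular state differ by $\cO(d^{-3})$ in total variation.

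The transitions agree if $\rho\le N^{-2}$, so let $\rho>N^{-2}$. Write $\bs=R\bn$ with $R=\|\bs\|$ independent of the unit vector $\bn$. Outside an event of probability $\cO(d^{-3})$,
\[
R\in I=[\sqrt d/2,2\sqrt d],\qquad\|\bn^y\|\ge\tfrac12,\qquad|\langle\by,\bn^y\rangle|\ge d^{-4}\|\by\| .
\]
Condition on such an $\bn$ and on $R\in I$. The update is even in $\bs$, so we may assume $\langle\by,\bn^y\rangle>0$. The displacement is $-\eta(\psi(R)+\pi(R))\bn$, where
\[
\psi(R)=R\,\gamma^y(R\bn),\qquad\pi(R)=R\,(\gamma^u+\gamma^z)(R\bn).
\]
Only $\pi$ differs between the two processes. Since $F$ is $\cO(N)$-Lipschitz and the state is regular, both versions satisfy $|\pi|,|\pi'|\le d^2$ on $I$.

Put $Q=\|\by\|^2+\rho^2R^2\|\bn^y\|^2$ and $D=2\rho R\langle\by,\bn^y\rangle$. Then
\[
\gamma^y=\frac1{2\rho}\sum_{j\ge1}\frac{(Q+D)^j-(Q-D)^j}{(2j)!}\ge R\langle\by,\bn^y\rangle\frac{\sinh\sqrt Q}{\sqrt Q},
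\]
where the inequality keeps the terms linear in $D$. The sum is a power series in $R$ with nonnegative coefficients, so $\psi'$ is increasing and $\psi'\ge\gamma^y$. We have $\sqrt Q\ge\rho\sqrt d/4\ge N^2/4$ and $d\le e^{N/40}$. It follows that $\psi'\ge e^{N^2/5}$ on $I$.

The conditional density $\chi$ of $R$ is unimodal and bounded by an absolute constant, and $1/\psi'$ is monotone. So the density $\varpi=(\chi/\psi')\circ\psi^{-1}$ of $\psi(R)$, viewed as a function on $\R$, has variation $\operatorname{var}(\varpi)=\cO(e^{-N^2/5})$.

Now $\psi(R)+\pi(R)=T(\psi(R))$, where $T(t)=t+\pi(\psi^{-1}(t))$ and the second term is extended by constants outside $\psi(I)$. We have $|T(t)-t|\le d^2$ and $|T'-1|\le d^2e^{-N^2/5}$. The $L^1$ distance between the densities of $T(\psi(R))$ and $\psi(R)$ is
\[
\int|\varpi(t)-\varpi(T(t))T'(t)|\,dt\le\sup|T'-1|+4d^2\operatorname{var}(\varpi)=\cO(d^2e^{-N^2/5})=\cO(d^{-3}).
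\]
Both transitions are thus within $\cO(d^{-3})$ of the same law.
\end{proof}

\subsection{Tracking the gradient flow}

From here on we consider the capped process. A sequence is \emph{predictable} if its $k$-th term depends only on $\bs_0,\dots,\bs_{k-1}$.

\begin{lemma}\label{lem:track}
Fix a predictable sequence $\bl_k\in\R^4$ with $\|\bl_k\|\le2$. On typical successful runs,
\begin{gather}
\sum_{k<\theta}\eta_k^2\big(g_k^2+\sinh^2\|\by_k\|\big)\le\frac{N^{9/2}}d,\label{eq:pred}\\
\max_{k<\theta}\eta_k\le\frac1N,\qquad\sum_{k<\theta}\|\bu_{k+1}-\bu_k\|^2\le N^{-3},\label{eq:small}\\
\Big|\sum_{j\le i<k}\big\langle\bl_i,\ \bu_{i+1}-\bu_i+\eta_i\nabla F(\bu_i)\big\rangle\Big|\le\frac CN\qquad\text{for all }j\le k\le\theta.\label{eq:track}
\end{gather}
\end{lemma}

\begin{proof}
Put $\sigma_k=\max\{\sinh\|\by_k\|,g_k/2\}$ and $\lambda=d/(6N^4)$. By~\eqref{eq:slopeY}, \eqref{eq:slopeW} and Lemma~\ref{lem:slope}, each factor of
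\[
\prod_{k<\min\{\theta,K\}}\one_{\|\bs_k^u\|^2\le\Lambda}\ e^{-\lambda\alpha_k^2}\,(1+2\lambda\eta_k^2\sigma_k^2)^{1/2}
\]
has conditional mean at most $1$. So the product has mean at most $1$. By Lemma~\ref{lem:budget}, on typical successful runs it is at least $e^{-1}(2\lambda\sum_{k<\theta}\eta_k^2\sigma_k^2)^{1/2}$. If~\eqref{eq:pred} fails, this is $\Omega(N^{1/4})$. Markov's inequality proves~\eqref{eq:pred}.

Since $g_k\ge1$ and $d\ge N^8$, the first part of~\eqref{eq:small} follows. The second part follows from Lemma~\ref{lem:budget}, because $\|\bu_{k+1}-\bu_k\|^2\le\Lambda\alpha_k^2$ on $\cE$ and $\Lambda/d\le80N^{-8}\log N$.

For~\eqref{eq:track}, reveal $(\bs_k^y,\bs_k^z)$ before $\bs_k^u$, and let $\E_k$ be the conditional expectation at that moment. Put $\beta_k=\eta_k(\gamma_k^y+\gamma_k^z)$ and $\bar\rho=\min\{\rho_k,N^{-2}\}$. By~\eqref{eq:g}, $g(\bu+\bp)\le g(\bu)e^{3\|\bp\|}$. Gaussian integration by parts and~\eqref{eq:g} then give
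\[
\E_k[\gamma_k^u\bs_k^u]=\E_k\nabla F(\bu_k+\bar\rho\bs_k^u)=\nabla F(\bu_k)+\cO(g_k/N^2),\qquad\E_k\|\gamma_k^u\bs_k^u\|^2=\cO(g_k^2).
\]
Therefore
\[
\bu_{k+1}-\bu_k+\eta_k\nabla F(\bu_k)=\boldsymbol\xi_k+\cO(\eta_kg_k/N^2),
\]
where $\E_k\boldsymbol\xi_k=0$ and $\E_k\|\boldsymbol\xi_k\|^2=\cO(V_k)$ with $V_k=\beta_k^2+\eta_k^2g_k^2$.

On $\cE$ we have $|\gamma_k^u|\le4g_k\sqrt\Lambda$, so $\beta_k^2\le2\alpha_k^2+32\Lambda\eta_k^2g_k^2$. On typical successful runs it follows that $\sum_{k<\theta}V_k=\cO(\Lambda N^{9/2}/d)\le N^{-3}$.

The value $V_k$ is known before $\bs_k^u$ is drawn. We may thus stop the martingale $\sum_i\langle\bl_i,\boldsymbol\xi_i\rangle$ at $\min\{\theta,K\}$, or earlier if $\sum_iV_i$ is about to exceed $N^{-3}$. By Doob's inequality, the stopped martingale stays in $[-1/N,1/N]$ with probability $1-\cO(1/N)$.

It remains to bound the bias. Applying the same argument with $\bl_i=(1,0,0,0)$ gives
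\[
w_\theta=(1+\cO(N^{-2}))\sum_{k<\theta}\eta_kg_k+\cO(1/N).
\]
By~\eqref{eq:small}, $w_\theta\le30N+1$. So $\sum_{k<\theta}\eta_kg_k=\cO(N)$, and the total bias is $\cO(1/N)$.
\end{proof}

\subsection{Crossing time}\label{app:arrival}

\begin{proof}[Proof of Lemma~\ref{lem:arrival}]
We argue on typical successful runs and use~\eqref{eq:track} for six predictable sequences: the four coordinate vectors and two sequences specified below.

\textbf{Step 1. The early trajectory is symmetric.} Let $k_1$ be the first index with $t_{k_1}\ge8N$. It is deterministic. Let $\bx_k^\circ$ be the capped process, driven by the same directions, for the function obtained by deleting both $H$ terms from~\eqref{eq:f}. That function and the initial point are invariant under rotations of $\bv$. Hence each $\bv_k^\circ$ has a rotation-invariant law.

Let $j\le\theta$ be the first index with $w_j+\|\bv_j\|>18N$. Before step $j$, the $H$ terms vanish near all iterates and query points. So $\bx_k=\bx_k^\circ$ for $k\le j$, and~\eqref{eq:track} gives
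\begin{equation}\label{eq:early}
w_k=t_k+\cO(1/N),\qquad\|\bv_k\|\le t_k+\cO(1/N)\qquad(k\le j).
\end{equation}
Thus $t_j\ge9N-1$, and $k_1<j\le\theta$ by~\eqref{eq:small}. In particular, $k_1\le K$ and $\eta_k\le1/N$ for $k<k_1$. These two conditions depend only on the schedule. If either fails, success has probability $o(1)$ and the lemma holds with $U=\infty$. We therefore assume both.

\textbf{Step 2. Escape from the hilltop.} Let $k_0$ be the first index with $\eta_{k_0}\ge1/K$. Then $k_0<k_1$ and $t_{k_0+1}\le2$. By~\eqref{eq:slopeW} and Lemma~\ref{lem:slope}, typical successful runs have $|\gamma_{k_0}|\ge1/d$. They also have $\|\bs_{k_0}^v\|\ge1/d$. So this step moves $\bv$ by at least $1/(Kd^2)\ge2d^{-4}$, and $\|\bv_i\|\ge d^{-4}$ for some $i\in\{k_0,k_0+1\}$.

If $\|\bv_k^\circ\|<\frac14$ and $\|\bs_k^v\|^2\le\Lambda$, both query points lie where $B(r)=r^2/2$. In that case
\[
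\bv_{k+1}^\circ=\bv_k^\circ+\eta_k\langle\bv_k^\circ,\bs_k^v\rangle\bs_k^v-\beta\bs_k^v ,
\]
where $\beta$ comes from the other blocks and is independent of $\bs_k^v$ given the past. Let $k_2$ be the first index with $t_{k_2}\ge N$. For each of the two values of $i$, repeated use of Lemma~\ref{lem:shell} and Markov's inequality give
\[
\Prob\Big(\|\bv_i^\circ\|\ge d^{-4},\text{ and }\|\bv_k^\circ\|<\tfrac14,\ \|\bs_k^v\|^2\le\Lambda\text{ for }i\le k\le k_2\Big)\le d^4e^{-(N-2)/8}.
\]
This is $o(1)$ because $d^4\le e^{N/10}$. Hence $\|\bv_k\|\ge\frac14$ for some $k$ with $t_k\le N+1$.

\textbf{Step 3. Descent to the foot of the hill.} Use convexity of the norm and~\eqref{eq:track} with $\bl_i=(0,\bv_i/\|\bv_i\|)$, taking $\bl_i=0$ if $\bv_i=0$. For $j\le k\le\theta$ we get
\begin{equation}\label{eq:radial}
\|\bv_k\|\ge\|\bv_j\|+\sum_{j\le i<k}\eta_ib(\|\bv_i\|)-\frac CN,
\end{equation}
provided that $h(w_i-|v_i^1|)=0$ for $j\le i<k$. Indeed, the remaining cliff term contributes $h(w_i+|v_i^1|)|v_i^1|/\|\bv_i\|\ge0$ to the radial drift. The proviso holds up to $k_1$.

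By~\eqref{eq:radial}, after the escape $\|\bv_i\|$ stays above $\frac15$ up to $k_1$. So $b(\|\bv_i\|)\ge\frac15$ as long as $\|\bv_i\|<N-1$, and the norm reaches $N-1$ by time $6N+2$. Suppose that it then stayed below $N-2/N$ up to $k_1$. We would have $b\ge2/N$ for a duration of at least $2N-2$, and~\eqref{eq:radial} would give $\|\bv_{k_1}\|>N$, a contradiction. So the norm reaches $N-2/N$, and one more use of~\eqref{eq:radial} gives
\begin{equation}\label{eq:foot}
\|\bv_{k_1}\|\ge N-\cO(1/N).
\end{equation}

Let $V$ be the absolute value of the first coordinate of $\bv_{k_1}^\circ$. By rotation invariance in $\R^3$, given $\|\bv_{k_1}^\circ\|$, the variable $V$ is uniform on $[0,\|\bv_{k_1}^\circ\|]$. Define
\[
\Theta(\zeta)=\int_0^\zeta\frac{dt}{1+2h(t)},\qquad
U=\begin{cases}\Theta(20N)-V&\text{if }\|\bv_{k_1}^\circ\|\ge N/2,\\ \infty&\text{otherwise.}\end{cases}
\]
Then $\Prob(U\in I)\le2|I|/N$ for every bounded interval $I$. On typical successful runs, $U$ is finite and $V\ge\sqrt N$.

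\textbf{Step 4. Arrival at the cliff.} The sign of $v_{k_1}^1$ is known at step $k_1$, so the sequences $\bl_i$ may depend on it for $i\ge k_1$. We write the argument for $v_{k_1}^1=V$; the other case is its mirror image. Put $\zeta_k=w_k+v_k^1$, so that $\zeta_{k_1}\le18N$. Let $j_0$ and $j_1$ be the first indices after $k_1$ with $\zeta_k\ge20N$ and $\zeta_k\ge20N+1$, respectively.

We claim that $v_k^1\ge\sqrt N-C/N$ for $k_1\le k\le\min\{j_1,\theta\}$. Assume this for all earlier indices $i\ge k_1$. Then $w_i-v_i^1=\zeta_i-2v_i^1<20N-2\log N$. So $h(w_i-v_i^1)=0$ and $-\partial_{v^1}F(\bu_i)\ge0$, and~\eqref{eq:track} gives the claim for $k$.

In particular $\zeta_k\ge w_k$ on this range, so $j_1\le\theta$. By~\eqref{eq:small}, both $\zeta_{j_0}$ and $\zeta_{j_1}$ lie in $[20N,20N+2]$, and they differ by at least $\frac12$. This gives $j_0<j_1<\theta$ and $\|\bu_{j_1}-\bu_{j_0}\|\ge\frac13$.

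The hill has almost no further effect. Apply~\eqref{eq:radial} from $k_1$ to the last index $k\in[k_1,j_1)$ with $b(\|\bv_k\|)>0$, if there is one. At that index $\|\bv_k\|\le N+1/N$ and $\eta_k\le1/N$. With~\eqref{eq:foot}, we obtain
\[
\sum_{k_1\le i<j_1}\eta_ib(\|\bv_i\|)=\cO(1/N).
\]
For $k_1\le i<j_1$ we have $-(\partial_w+\partial_{v^1})F(\bu_i)=1+2h(\zeta_i)+\cO(b(\|\bv_i\|))$. Also $|\Theta'|\le1$ and $|\Theta''|\le2$. Taylor's formula, \eqref{eq:small}, and~\eqref{eq:track} with $\bl_i=\Theta'(\zeta_i)(1,1,0,0)$ now give
\[
\Theta(\zeta_k)-\Theta(\zeta_{k_1})=t_k-t_{k_1}+\cO(1/N)\qquad(k_1\le k\le j_1).
\]
By~\eqref{eq:early}, $\Theta(\zeta_{k_1})=\zeta_{k_1}=t_{k_1}+V+\cO(1/N)$. Since $h=N$ on $[20N,20N+2]$, we have $\Theta(\zeta_k)=\Theta(20N)+\cO(1/N)$ for $k\in\{j_0,j_1\}$. Hence $t_k=U+\cO(1/N)$ for both indices.

Finally, \eqref{eq:track} gives $9N\le w_\theta-w_{j_1}\le(2N+1)(t_\theta-t_{j_1})+C/N$, so $t_\theta\ge t_{j_1}+1$.
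\end{proof}

\subsection{Query complexity of MeZO}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the capped process on~\eqref{eq:f}. Let $C_1$ be the constant of Lemma~\ref{lem:arrival} plus one, and let
\[
X=\#\{0\le k\le K:\ |t_k-U|\le C_1/N\}.
\]
The times $t_k$ are deterministic, so $\E X\le4C_1(K+1)/N^2$. For a small enough absolute constant $c_1$, Markov's inequality gives $\Prob(X>m)\le1/20$.

We show that $X>m$ on typical successful runs. Suppose instead that $X\le m$. Let $j_2$ be the first index with $t_{j_2}>t_{j_1}+1/N$. Then $j_2\le\theta$, and every index in $[j_0,j_2)$ is counted by $X$. So $j_2-j_0\le m$. By Cauchy--Schwarz and the definition of $\cE$,
\[
\frac19\le\|\bu_{j_1}-\bu_{j_0}\|^2\le8m\sum_{j_0\le i<j_1}\alpha_i^2 .
\]
Iterating~\eqref{eq:wall} from $j_0$ gives, for $j_1\le k<j_2$,
\[
\|\by_k\|^2\ge e^{-32m/d}\,\frac d{576m}\ge25\log^2N .
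\]
Thus $\sinh\|\by_k\|\ge N^4$ for these indices. Their learning rates sum to more than $1/N$, so
\[
\sum_{j_1\le k<j_2}\eta_k^2\sinh^2\|\by_k\|\ge N^8\cdot\frac1{N^2m}\ge\frac{N^6}d .
\]
This contradicts~\eqref{eq:pred}.

The capped process therefore succeeds with probability at most $1/20+o(1)$. By Lemma~\ref{lem:radii}, MeZO on~\eqref{eq:f} has $\Prob(\tau\le K)\le1/10$ for every schedule, once $N$ exceeds an absolute constant.

It remains to rescale. Define $\tilde f(\bx)=(20\epsilon/L_1)f(L_1\bx/10)$, with initial point $10\bx_0/L_1$. Then $\nabla\tilde f(\bx)=2\epsilon\nabla f(L_1\bx/10)$, so $\epsilon$-stationary points of $\tilde f$ correspond to $\frac12$-stationary points of $f$. By Lemma~\ref{lem:reg},
\[
\|\nabla^2\tilde f\|\le L_1\epsilon+\tfrac12L_1\|\nabla\tilde f\|\le L_0+L_1\|\nabla\tilde f\| .
\]
The initial gap is at most $C_0N\epsilon/L_1$ for an absolute constant $C_0\ge1$. Take $N=\kappa/C_0$. Then Assumption~\ref{ass} holds, and $N^8\le d\le e^{N/40}$ provided $c\le1/(40C_0)$.

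After the change of variables, MeZO on $\tilde f$ with schedule $(\eta_k,\rho_k)$ is MeZO on $f$ with schedule $(L_1\epsilon\eta_k/5,\ L_1\rho_k/10)$. Since $K\ge cd\kappa^2/\log^2\kappa$ for small enough $c$, the theorem follows.
\end{proof}

\end{document}
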